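# Locally Private Sampling with Dependent Public Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A private sampler preserves a public prior if an input distributed according to the prior produces an output with the same law. For one user, Zamanlooy, Diaz and Asoodeh found the minimax error of such samplers as a function of the smallest prior probability. We ask what happens when the public prior is a *joint* distribution over the records of $d$ users, so that its dependence must also survive privatization. We show that the one-user formula remains the exact worst-case error, for every $d$ and every $f$-divergence, once the smallest probability is replaced by the smallest conditional probability. A single noninteractive local protocol attains it, and a trusted curator cannot improve on it. The price of dependence is computational. Even given weights and samples from the prior, every accurate $\varepsilon$-differentially private mechanism that approximately preserves it needs $\exp(\Omega(de^{-\varepsilon}/(1+\varepsilon)))$ queries. Our protocol uses $O(d)+\exp(O(de^{-\varepsilon}))$. The threshold for polynomial query cost is therefore $\varepsilon=(1+o(1))\log d$.

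## 1 Introduction

Differential privacy (DP) limits how much a release can depend on one record. In its local form (LDP), each user randomizes their own data, so the server need not be trusted. Locally private sampling, introduced by Husain et al. (2020), asks that the release still look like a draw from the user's data. Park et al. (2024) solved its minimax version.

Zamanlooy et al. (2025) brought public information into this problem through a constraint: the mechanism $\mathsf K$ must fix a public prior $q$, that is, $q\mathsf K=q$. They proved that the best such mechanism keeps the worst-case symbol with probability

$$\frac{e^\varepsilon q_{\min}}{e^\varepsilon q_{\min}+1-q_{\min}}, \tag{1}$$

and that this number determines the minimax error for all $f$-divergences.

Public knowledge often concerns several records together. Members of a household resemble each other, as do neighboring sensors and adjacent pixels. If each record passes through its own prior-preserving mechanism, the marginals survive but the joint law does not. One could give each record's mechanism its conditional prior given the other records. But then one record influences all the outputs, and privacy can fail. We therefore ask: *what does it cost to preserve a joint public prior while protecting every record?*

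**Main Contributions.**

- We show that dependence costs nothing in minimax error. Formula (1), with $q_{\min}$ read as the smallest conditional probability, is achievable for all users at once under every joint prior. It is tight for i.i.d. priors, and within a factor $D+1$ in total variation for every Markov random field of degree $D$ (Theorem 1).
- We give one local protocol that attains this bound for all $f$-divergences and all groups of users simultaneously (Theorem 2). On bounded-degree fields its cost is linear once $\varepsilon$ exceeds a constant (Theorem 3).
- We prove that, for general priors and constant $\varepsilon$, every mechanism needs exponentially many queries to the prior (Theorem 4). This holds even with a trusted curator and approximate invariance. The exponent matches that of our protocol up to a factor $O(1+\varepsilon)$.

### 1.1 Related Work

The closest work is Zamanlooy et al. (2025), whose minimax theorem is the case $d=1$ of Theorem 1. Our reduction to point masses and our converse for the error adapt their arguments. Later work treats neighborhoods of a public distribution (Ghoukasian et al., 2025), Wasserstein error (Takakura et al., 2026), and several samples from one user's distribution (Asoodeh, 2026). These settings do not ask for a joint prior over users to be preserved.

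Invariant randomization is classical in disclosure control (Gouweleeuw et al., 1998), and Kohli and Laskowski (2026) study DP count mechanisms with a prescribed fixed point. Bi and Shen (2021) preserve a multivariate law using the chain rule. They protect the vector as a whole and split the budget among its coordinates. Ghosh and Kleinberg (2016) and Song et al. (2016) study what correlations let an adversary infer. We keep the usual record-level definition of privacy.

Adding noise and then resampling from the posterior preserves any prior; this is data augmentation (Tanner and Wong, 1987). It is not optimal: on uniform bits it turns the flip probability $\delta$ into $2\delta(1-\delta)$. Our protocol uses a posterior draw only as the starting point of a repair sweep. For bounded degree, we obtain that draw by the high-noise form of coupling from the past (Propp and Wilson, 1996; Häggström and Steif, 2000).

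Linder et al. (2025) and Steinke and Steinke (2025) prove query lower bounds for privately evaluating black-box functions. Like them, we combine a hidden structure with group privacy. Their hardness comes from functions of large sensitivity. In our instances the logarithm of every oracle is Lipschitz, and the hardness comes from invariance.

### 1.2 Notation

The alphabet $\mathcal X$ has size $n\ge2$, and $\Delta(\mathcal X^d)$ is the set of distributions on $\mathcal X^d$. For $S\subseteq[d]$, $x_S$ is a subvector and $p_S$ is a marginal. Hamming distance is $d_H$. When a kernel $\mathsf K$ is applied to the input $x$, we write $Y$ for its output and $\Pr_x$ for probabilities.

## 2 Preliminaries

### 2.1 $f$-divergences

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$ and $f(0):=f(0+)<\infty$. Set $D_f(p\|p')=\sum_x p'(x)f(p(x)/p'(x))$. Define

$$g_f(t)=t f(1/t)+(1-t)f(0),\qquad r_\varepsilon(u)=\frac{e^\varepsilon u}{e^\varepsilon u+1-u}.$$

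Thus $g_f(t)$ is the divergence between a point mass and a distribution that gives that point probability $t$. For total variation, $g_{\mathsf{TV}}(t)=1-t$. The function $r_\varepsilon$ is increasing.

### 2.2 Dependent Priors

All priors $q\in\Delta(\mathcal X^d)$ have full support. Let $q_i(\cdot\mid x)$ be the conditional law of coordinate $i$ given that the other coordinates equal $x_{-i}$. Put

$$\alpha(q)=\min_{i,x}q_i(x_i\mid x)\in(0,1/n],\qquad \mathcal P_\alpha=\{q:\alpha(q)\ge\alpha\}.$$

For $d=1$ we have $\alpha(q)=q_{\min}$. We call $q$ a *Markov random field of degree $D$* if each $q_i(\cdot\mid x)$ depends only on $x_{\partial i}$, for a set $\partial i$ of at most $D$ other coordinates.

### 2.3 Private Samplers

**Definition 1.** A kernel $\mathsf K$ on $\mathcal X^d$ is *$\varepsilon$-DP* if $\mathsf K(x,y)\le e^\varepsilon\mathsf K(x',y)$ for all $y$ whenever $d_H(x,x')=1$. It is *local* if it can be implemented as follows: each user sends one $\varepsilon$-LDP report of their record, and a server computes $Y$ from the reports.

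Local kernels are $\varepsilon$-DP. Every $\varepsilon$-DP kernel satisfies group privacy: $\mathsf K(x',y)\ge e^{-\varepsilon d_H(x,x')}\mathsf K(x,y)$. In particular, if it fixes a prior, all its entries are positive.

We write $\mathsf R$ for $n$-ary randomized response (Warner, 1965), so $\mathsf R(a,b)=e^{\varepsilon\mathbf 1\{a=b\}}/(e^\varepsilon+n-1)$.

## 3 Main Results: Minimax Optimal Mechanisms

The users' records are drawn from a private distribution $p$, for instance a product of individual distributions. The release has law $p\mathsf K$. We want it to be faithful to every user, and more generally to every group of $\ell$ users. Define

$$\Gamma_{f,\ell}(q,\varepsilon)=\inf_{\substack{\mathsf K\ \varepsilon\text{-DP}\\ q\mathsf K=q}}\ \max_{|S|=\ell}\ \sup_{p\in\Delta(\mathcal X^d)}D_f\big(p_S\,\|\,(p\mathsf K)_S\big).$$

For $d=1$ this is the problem of Zamanlooy et al. (2025). The infimum allows a trusted curator, but our mechanism will be local.

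*Example 1.* Users cannot solve this problem without a server. Suppose $\mathsf K=\mathsf K_1\otimes\dots\otimes\mathsf K_d$ is $\varepsilon$-DP and fixes $q$. Each $\mathsf K_i$ has positive entries, so $q=q\mathsf K^j$ converges to a product distribution as $j\to\infty$. Hence independent randomizers preserve only product priors.

### 3.1 Optimal Utility

**Theorem 1 (Optimal Utility).** *Let $\varepsilon\ge0$ and $1\le\ell\le d$.*

*(a) Every prior satisfies $\Gamma_{f,\ell}(q,\varepsilon)\le g_f\big(r_\varepsilon(\alpha(q))^\ell\big)$, with equality if $q$ is i.i.d. Hence, for $0<\alpha\le 1/n$,*

$$\max_{q\in\mathcal P_\alpha}\Gamma_{f,\ell}(q,\varepsilon)=g_f\left(\Big(\frac{e^\varepsilon\alpha}{e^\varepsilon\alpha+1-\alpha}\Big)^{\ell}\right).$$

*(b) Every Markov random field of degree $D$ satisfies*

$$\frac{1-r_\varepsilon(\alpha(q))}{D+1}\le\Gamma_{\mathsf{TV},1}(q,\varepsilon)\le1-r_\varepsilon(\alpha(q)).$$

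The value in (a) does not involve $d$, and no decay of correlations is assumed.

Part (b) shows that marginal probabilities cannot replace conditional ones. Take two uniform bits that disagree with probability $\alpha$. As $\alpha\to0$ the lower bound tends to $1/2$, whereas preserving only the marginals costs $1/(1+e^\varepsilon)$. The factor $D+1$ cannot be improved in general (Appendix A.3).

### 3.2 Optimal Mechanisms

We first write an optimal one-user mechanism as randomized response followed by a repair. For $\mu\in\Delta(\mathcal X)$, let $\mathsf M_\mu$ be the kernel of the maximal coupling from $\mu\mathsf R$ to $\mu$. It keeps its input $b$ with probability $\min\{1,\mu(b)/\mu\mathsf R(b)\}$. Otherwise it draws from the distribution proportional to $(\mu-\mu\mathsf R)_+$.

**Lemma 1.** *We have $\mu\mathsf R\mathsf M_\mu=\mu$. If $\min_a\mu(a)\ge\alpha$, then $\mathsf M_\mu$ keeps each input with probability at least $r_\varepsilon(\alpha)/r_\varepsilon(1/n)$.*

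In this form privacy does not depend on $\mu$, so the server may choose $\mu$ using all the reports. It remains to choose it so that the joint prior is restored exactly.

**Algorithm 1: Sampling with a dependent prior.**

*Input:* records $x_1,\dots,x_d$, a public prior $q$, and a privacy parameter $\varepsilon$.

**Step 1 (users).** User $i$ sends $Z_i\sim\mathsf R(x_i,\cdot)$.

**Step 2 (server).** Draw $W$ from the posterior $\pi_Z$, where $\pi_z(w)\propto q(w)e^{-\varepsilon d_H(w,z)}$.

**Step 3 (server).** For $i=1,\dots,d$, set $\mu=q_i(\cdot\mid W)$ using the current $W$, and overwrite $W_i$ with a draw from $\mathsf M_\mu(Z_i,\cdot)$.

*Output:* $Y=W$.

Every coordinate of the posterior draw is eventually discarded. Its only role is to supply the context in which earlier reports are repaired.

**Theorem 2 (Optimal Mechanism).** *The kernel $\mathsf K^\star$ of Algorithm 1 is local and satisfies $q\mathsf K^\star=q$. For every input $x$ there are independent events $E_1,\dots,E_d$, each of probability $r_\varepsilon(\alpha(q))$, such that $Y_i=x_i$ on $E_i$. Consequently, for all $f$, $S$ and $p$,*

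$$D_f\big(p_S\|(p\mathsf K^\star)_S\big)\le g_f\big(r_\varepsilon(\alpha(q))^{|S|}\big).$$

### 3.3 Query Complexity

A joint prior is usually too large to tabulate. We model it by an oracle for a positive function $F\propto q$, whose normalizing constant is unknown. An *evaluation query* at $z$ returns $F(z)$. A *sampling query* returns an independent draw from $q$. An algorithm has *cost $T$* if it makes at most $T$ queries in expectation, for every input and every oracle whose prior lies in the class considered.

**Theorem 3 (Upper Bounds).** *Algorithm 1 can be implemented exactly, using only evaluation queries, with the following costs.*

*(a) On $\mathcal P_\alpha$, the cost is at most $nd+1+\exp\big((n-1)de^{-\varepsilon}/\alpha\big)$.*

*(b) On Markov random fields in $\mathcal P_\alpha$ of degree $D\ge1$ with known neighborhoods, the cost is at most $3nd$ whenever $\varepsilon\ge\log(2D/\alpha)$.*

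A trusted curator might hope to avoid the exponential in (a). It holds the true records and can start a stationary Markov chain there, so invariance requires no mixing. The next theorem shows that no approach of this or any other kind is efficient.

**Theorem 4 (Lower Bound).** *Let $n=2$ and $0<\alpha<1/2$. There are $c,\gamma>0$, depending only on $\alpha$, such that the following holds for all $d$ and $\varepsilon\ge0$. Suppose an algorithm has cost $T$ on $\mathcal P_\alpha$ and, for every oracle with $q\in\mathcal P_\alpha$, its kernel $\mathsf K$ satisfies:*

1. *$\mathsf K$ is $\varepsilon$-DP;*
2. *$\mathsf{TV}(q\mathsf K,q)\le1/4$;*
3. *$\Pr[d_H(X,Y)>\gamma d]\le1/4$ when the input $X$ has law $q$.*

*Then*

$$T+1\ge c\exp\left(\frac{c\,d\,e^{-\varepsilon}}{1+\varepsilon}\right).$$

*Condition 3 can be dropped if the algorithm makes no sampling queries. If the algorithm consists of Step 1 followed by a server of cost $T$, then $T+1\ge c\exp(cde^{-\varepsilon})$.*

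Condition 3 rules out simply returning a fresh sample from $q$. Algorithm 1 satisfies it once $1-r_\varepsilon(\alpha)\le\gamma/4$, by Markov's inequality. Comparing Theorems 3 and 4 locates the threshold for efficiency.

**Corollary 1.** *Fix $n=2$ and $0<\alpha<1/2$. Conditions 1–3 can be met on $\mathcal P_\alpha$ at cost polynomial in $d$, for large $d$, if $\varepsilon\ge\log d-\log\log d$. Polynomial cost requires $\varepsilon\ge\log d-2\log\log d-O(1)$.*

The lower bound applies, for example, to polynomially many steps of Glauber dynamics, and to a sweep of one-user mechanisms with conditional priors over the true records. Both preserve $q$ using few evaluation queries. So both have privacy loss at least $(1-o(1))\log d$ for some $q\in\mathcal P_\alpha$.

Two gaps remain. We do not determine $\Gamma_{f,\ell}$ exactly for each individual dependent prior. For trusted curators, we do not know whether the factor $1+\varepsilon$ in Theorem 4 can be removed.

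## 4 Overview of Proofs

Theorems 1 and 2 rest on three statements. The first reduces the error to the probability of keeping a group of records.

**Lemma 2.** *If $\mathsf K$ has positive entries, then $\sup_pD_f(p_S\|(p\mathsf K)_S)=g_f\big(\min_x\Pr_x[Y_S=x_S]\big)$.*

The second is the converse. If a rare pattern were kept too often, privacy would force nearby patterns to produce it more often than invariance allows.

**Proposition 1.** *Let $\mathsf K$ be $\varepsilon$-DP with $q\mathsf K=q$, and let $r=r_\varepsilon(\alpha(q))$. If $q$ is i.i.d., then $\min_x\Pr_x[Y_S=x_S]\le r^{|S|}$ for every $S$. If $q$ is a Markov random field of degree $D$, then $\min_x\Pr_x[Y_S=x_S]\le r$ for some $S$ with $|S|\le D+1$.*

The third explains why the sweep preserves the prior. At every stage, the unused reports are distributed as randomized responses to the *current* state.

**Proposition 2.** *Run Algorithm 1 on $X\sim q$, and let $W^{(i)}$ be the state after $i$ updates. For $0\le i\le d$,*

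$$\Pr\big[W^{(i)}=w,\ Z_{>i}=z_{>i}\big]=q(w)\prod_{j>i}\mathsf R(w_j,z_j). \tag{2}$$

For Theorem 4, we build a prior concentrated on many random thin shells, which together occupy a tiny part of the cube. A mechanism with few queries cannot find a new shell, so it must usually answer inside the shell of its input.

Each shell also has a small secret set of coordinates, about half of which must differ from its center. Resetting these coordinates changes few records, so privacy forces the mechanism to return to the shell with some probability. But from the new input the shell is very hard to find. Flipping few coordinates misses the secret set, and flipping many changes the distance to the center too much. Comparing the two probabilities gives the bound.

## A Appendix

### A.1 Preliminary Results

*Proof of Lemma 1.* Start from $\mu\mathsf R$. The kept mass is $\min\{\mu,\mu\mathsf R\}$, and the rest is redistributed as $(\mu-\mu\mathsf R)_+$. These sum to $\mu$. Moreover,

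$$\frac{\mu(b)}{\mu\mathsf R(b)}=\frac{(e^\varepsilon+n-1)\mu(b)}{e^\varepsilon\mu(b)+1-\mu(b)}=\frac{r_\varepsilon(\mu(b))}{r_\varepsilon(1/n)}.$$

The second claim follows because $\alpha\le\min\{\mu(b),1/n\}$. ∎

*Proof of Lemma 2.* By joint convexity of $D_f$, the supremum is attained at a point mass. At the point mass on $x$, the divergence is $g_f(\Pr_x[Y_S=x_S])$. The function $g_f$ is non-increasing, because $g_f(t)-f(0)$ is the slope of the chord of $f$ between $0$ and $1/t$. ∎

### A.2 Proofs of Proposition 2 and Theorem 2

For $i=0$, Bayes' rule shows that $(W^{(0)},Z)$ has the same law as $(X,Z)$, which is (2).

Assume (2) for $i-1$. Fix $w_{-i}$ and let $\mu=q_i(\cdot\mid w)$. Summing over the old value of coordinate $i$ gives

$$\Pr\big[W^{(i-1)}_{-i}=w_{-i},\,Z_i=b,\,Z_{>i}=z_{>i}\big]=q_{-i}(w_{-i})\,\mu\mathsf R(b)\prod_{j>i}\mathsf R(w_j,z_j).$$

On this event, the new value of coordinate $i$ has law $\mathsf M_\mu(b,\cdot)$. Multiply by $\mathsf M_\mu(b,w_i)$ and sum over $b$. By Lemma 1, the first two factors become $q_{-i}(w_{-i})\mu(w_i)=q(w)$. This proves Proposition 2, and the case $i=d$ gives $q\mathsf K^\star=q$.

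The server sees only $Z$, so $\mathsf K^\star$ is local.

For accuracy, implement Step 3 with independent uniform variables $V_i$ on $[0,1]$. Keep $Z_i$ when $V_i$ is at most the keeping probability of the current $\mathsf M_\mu$. For an input $x$, let

$$E_i=\big\{Z_i=x_i,\ V_i\le r_\varepsilon(\alpha(q))/r_\varepsilon(1/n)\big\}.$$

These events are independent. Each has probability $r_\varepsilon(\alpha(q))$, since $\mathsf R(a,a)=r_\varepsilon(1/n)$. On $E_i$, Lemma 1 shows that $Z_i$ is kept whatever the current $\mu$ is. Coordinate $i$ is never changed again, so $Y_i=x_i$. Lemma 2 now gives the divergence bound. ∎

### A.3 Proofs of Proposition 1 and Theorem 1

Let $X\sim q$ and $\alpha=\alpha(q)$. Define $\mathsf K_S(u,v)=\Pr[Y_S=v\mid X_S=u]$. Then $\mathsf K_S(v,v)\ge\min_x\Pr_x[Y_S=x_S]$, and invariance gives

$$q_S(v)=\sum_uq_S(u)\mathsf K_S(u,v). \tag{3}$$

Suppose $q$ is i.i.d., and let every entry of $v$ be a least likely symbol. Since $X_{S^c}$ is independent of $X_S$, group privacy gives $\mathsf K_S(u,v)\ge e^{-\varepsilon d_H(u,v)}\mathsf K_S(v,v)$. By (3),

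$$\alpha^{|S|}\ge\big(\alpha+e^{-\varepsilon}(1-\alpha)\big)^{|S|}\mathsf K_S(v,v),$$

that is, $\mathsf K_S(v,v)\le r^{|S|}$.

For a Markov random field, choose $(i,x)$ attaining $\alpha(q)$. Put $S=\{i\}\cup\partial i$ and $v=x_S$. Given $X_{\partial i}$, the vector $X_{S^c}$ is independent of $X_i$. Hence $\mathsf K_S(u,v)\ge e^{-\varepsilon}\mathsf K_S(v,v)$ for every $u$ that differs from $v$ only at $i$. These $u$ have total mass $q_S(v)(1-\alpha)/\alpha$. Keeping only them and $v$ in (3) gives $\mathsf K_S(v,v)\le r$. This proves Proposition 1.

The upper bounds in Theorem 1 follow from Theorem 2. Equality for i.i.d. priors follows from Proposition 1 and Lemma 2. For (b), Proposition 1 gives an input $x$ with $\Pr_x[Y_S\ne x_S]\ge1-r$. By a union bound, some $j\in S$ has $\Pr_x[Y_j\ne x_j]\ge(1-r)/(D+1)$. ∎

*Sharpness of the factor $D+1$.* On $d=D+1$ bits, let $q$ be uniform given the parity, which is odd with probability $\alpha\le1/2$. Then $\alpha(q)=\alpha$. Apply randomized response, draw a target parity from its law under $q$, and flip one uniformly chosen bit if the parity is wrong. These operations preserve uniformity given the parity, so the mechanism fixes $q$. Its error per user is at most $1/(1+e^\varepsilon)+1/d$. Now let $\alpha\to0$, so that $1-r\to1$, and then let $\varepsilon\to\infty$.

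### A.4 Proof of Theorem 3

Step 3 uses $nd$ evaluations, so it remains to sample from $\pi_z$.

(a) Changing one coordinate multiplies $F$ by at most $1/\alpha$. Propose $w$ from the product distribution proportional to $(e^{-\varepsilon}/\alpha)^{d_H(w,z)}$. Accept it with probability $\alpha^{d_H(w,z)}F(w)/F(z)\le1$. An accepted proposal has law $\pi_z$. The proposal $w=z$ is always accepted, so the expected number of trials is at most

$$\big(1+(n-1)e^{-\varepsilon}/\alpha\big)^d\le\exp\big((n-1)de^{-\varepsilon}/\alpha\big).$$

(b) Let $r=r_\varepsilon(\alpha)$, so that $D(1-r)\le De^{-\varepsilon}/\alpha\le1/2$. Under $\pi_z$, the conditional law of coordinate $i$ depends only on $\partial i$. It gives $z_i$ probability $r_\varepsilon(q_i(z_i\mid w))\ge r$.

Consider the stationary cyclic-scan Gibbs sampler for $\pi_z$, run over all times up to $0$. Each update is independently *closed* with probability $r$, in which case it writes $z_i$. Otherwise it is *open*, and it draws from the residual conditional law. This requires $n$ evaluations and the values written by the latest earlier updates in $\partial i$.

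Compute the last $d$ updates recursively, storing all randomness and results. An update is reached at depth $j$ only through a chain of $j$ distinct open updates. So the expected number reached is at most $d\sum_{j\ge0}(D(1-r))^j\le2d$. The recursion therefore terminates and returns the state at time $0$, whose law is $\pi_z$. ∎

### A.5 Proof of Theorem 4

Set

$$\beta=\min\Big\{1,\log\frac{1-\alpha}{\alpha}\Big\},\qquad\eta=\beta/20,\qquad\gamma=\eta/4.$$

If $\log F$ is $\beta$-Lipschitz on $\{0,1\}^d$, then its prior lies in $\mathcal P_\alpha$.

Let $L\ge0$ and $k\ge1$ be integers, chosen later, with $2L\le\eta^2d$ and $k\le\eta^2d/4$. Put

$$m=d-2L,\qquad\rho=\lceil(\tfrac12-2\eta)m\rceil,\qquad\kappa=2ke^{-\beta k/4}.$$

Then $m\ge d/2$, $k\le\eta m/2$, and $e^{-\eta^2m/2}\le e^{-k}\le\kappa$.

**Shells.** A *key* is a pair $\omega=(\theta,U)$, where $\theta\in\{0,1\}^d$ and $U\subseteq[d]$ has size $2L$. Let $s_\omega(z)$ count the disagreements of $z$ with $\theta$ outside $U$, and let $t_\omega(z)$ count those inside $U$. Define

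$$h_\omega(z)=\big(k-\max\{|s_\omega(z)-\rho|,\,|t_\omega(z)-L|\}\big)_+,\qquad B_\omega=\{z:h_\omega(z)>0\}.$$

The function $h_\omega$ is 1-Lipschitz. Every $z$ in the shell $B_\omega$ satisfies

$$s_\omega(z)\le(\tfrac12-2\eta)m+k\le(\tfrac12-\eta)m. \tag{4}$$

If one of $z,\omega$ is fixed and the other is uniform, then $s_\omega(z)$ and $t_\omega(z)$ are independent, with laws $\mathrm{Bin}(m,\frac12)$ and $\mathrm{Bin}(2L,\frac12)$. Under this law, let

$$v=\Pr[z\in B_\omega],\qquad w=\mathbb E\big[e^{\beta h_\omega(z)}\mathbf 1\{z\in B_\omega\}\big],\qquad p_0=\Pr[s_\omega(z)=\rho,\ t_\omega(z)=L].$$

Clearly $w\ge e^{\beta k}p_0$. The mass function of $\mathrm{Bin}(m,\frac12)$ increases up to $\rho$. Beyond $\rho$, its successive ratios are at most

$$\frac{m-\rho}{\rho}\le\frac{1+4\eta}{1-4\eta}\le e^{\beta/2}.$$

The mode of $\mathrm{Bin}(2L,\frac12)$ is $L$, so $v\le4k^2e^{\beta k/2}p_0$. Also $v\le e^{-2\eta^2m}$, by (4) and Hoeffding's inequality. Thus $v/w\le\kappa^2$ and $v\le\kappa$. With $N=\lceil\kappa/v\rceil$ we obtain

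$$Nv\le2\kappa,\qquad Nw\ge1/\kappa. \tag{5}$$

**The random prior.** Draw independent uniform keys $\omega_1,\dots,\omega_N$, and abbreviate $h_j=h_{\omega_j}$ and $B_j=B_{\omega_j}$. Let

$$F=\exp\big(\beta\max_jh_j\big),\qquad q\propto F.$$

Then $q\in\mathcal P_\alpha$ for every choice of keys.

Let $\nu_j$ be the distribution proportional to $e^{\beta h_j}\mathbf 1_{B_j}$, and let $\tilde q=\frac1N\sum_j\nu_j$. Then $\tilde q\propto G:=\sum_je^{\beta h_j}\mathbf 1_{B_j}$, and $\|G\|_1=2^dNw$.

The difference $|F-G|$ equals $1$ at points in no shell and $0$ at points in exactly one shell. Elsewhere it is at most $G$. By independence of the keys, $\mathbb E|F(z)-G(z)|\le1+Nw\cdot Nv$. Since $\mathsf{TV}(q,\tilde q)\le\|F-G\|_1/\|G\|_1$, (5) gives

$$\mathbb E\,\mathsf{TV}(q,\tilde q)\le3\kappa. \tag{6}$$

Now draw $I$ uniformly from $[N]$, draw $X\sim\nu_I$, and run the algorithm on $X$ with oracle $F$. Call the output $Y$.

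**Lemma 3 (The output stays in its shell).** *If $(T+1)\kappa\le1/512$, then $\Pr[Y\in B_I]\ge1/4$.*

*Proof.* Let $Q=\lceil16T\rceil$. Given the keys, $X$ has law $\tilde q$, which is supported on the shells. We bound three failure events:

- By (6) and Condition 2, $Y$ lies in no shell with probability at most $\frac14+6\kappa$.
- By (6) and Condition 3, $d_H(X,Y)>\gamma d$ with probability at most $\frac14+3\kappa$.
- By Markov's inequality, the run makes more than $Q$ queries with probability at most $\frac1{16}$.

Let $\mathcal B$ be the event that the run makes at most $Q$ queries, $d_H(X,Y)\le\gamma d$, and $Y\in B_j$ for some $j\ne I$.

To bound $\Pr[\mathcal B]$, replace the first $Q$ answers of the sampling oracle by $X_l\sim\nu_{I_l}$, where $I_1,\dots,I_Q$ are independent uniform indices. By (6), this changes the probability by at most $3Q\kappa$. Let $\mathcal I=\{I,I_1,\dots,I_Q\}$.

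*Shells outside $\mathcal I$.* Condition on the indices, the keys indexed by $\mathcal I$, the points $X,X_1,\dots,X_Q$, and the algorithm's coins. The other keys remain independent and uniform. Simulate up to $Q$ queries of the algorithm, answering evaluations with $\exp(\beta\max_{j\in\mathcal I}h_j)$. Its evaluation points and its output form a fixed list of at most $Q+1$ points. Except with probability $(Q+1)Nv\le2(Q+1)\kappa$, this list avoids all shells outside $\mathcal I$. In that case the run with $F$ agrees with the simulation, so an output produced within $Q$ queries avoids those shells.

*Shells in $\mathcal I\setminus\{I\}$.* Suppose $Y\in B_{I_l}$ with $I_l\ne I$, and $d_H(X,Y)\le\gamma d$. Then (4) gives $s_{\omega_{I_l}}(X)\le(\frac12-\frac\eta2)m$. Given the indices, $X$ is independent of $\omega_{I_l}$. By Hoeffding's inequality, this event has probability at most $e^{-\eta^2m/2}\le\kappa$ for each $l$.

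Hence $\Pr[\mathcal B]\le(6Q+2)\kappa$, and

$$\Pr[Y\in B_I]\ge\tfrac7{16}-(6Q+11)\kappa\ge\tfrac7{16}-96(T+1)\kappa\ge\tfrac14.$$

If there are no sampling queries, take $\mathcal I=\{I\}$ and omit the distance requirement. Condition 3 is then unused. ∎

From now on, $\theta,U,s,t$ refer to the key $\omega_I$. For $\sigma\le(\frac12-\eta)m$, we will use

$$\sigma e^\eta+(m-\sigma)e^{-\eta}\le m(\cosh\eta-2\eta\sinh\eta)\le(1-\eta^2)m. \tag{7}$$

**Lemma 4 (The shell is hard to find again).** *Let $X'$ be generated from $(\omega_I,X)$ and fresh randomness, with $t(X')=0$. Assume that the law of $(\omega_I,X,X')$ is invariant under translations and coordinate permutations of the cube. Run any algorithm of cost $T$ on $X'$ with oracle $F$, and call its output $Y'$. If $\lambda\ge0$ and $2Le^\lambda\le\eta^2d$, then*

$$\Pr\big[Y'\in B_I,\ s(X')\le(\tfrac12-\eta)m\big]\le(T+1)\,e^{2k-\lambda(L-k)}\ \mathbb E\,e^{-\eta(s(X')-s(X))}.$$

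*Proof.* We first bound the chance that one fixed point lies in $B_I$. Condition on $X'$, $s(X)$ and $s(X')$, where $s(X')\le(\frac12-\eta)m$. Define

$$\xi_i=\begin{cases}e^\lambda&i\in U,\\ e^\eta&i\notin U,\ X'_i\ne\theta_i,\\ e^{-\eta}&i\notin U,\ X'_i=\theta_i.\end{cases}$$

The conditional law of $\omega_I$ is invariant under the symmetries that fix $X'$. So $(\xi_i)$ is a uniformly random arrangement of a fixed list. By (7), the sum of this list is at most $2Le^\lambda+(1-\eta^2)d\le d$.

Maclaurin's inequality states that the average product over $j$-element sublists of a nonnegative list is at most the $j$th power of its mean. Hence, for every fixed $z$, conditionally,

$$\mathbb E\,e^{\lambda t(z)-\eta(s(z)-s(X'))}=\mathbb E\prod_{i:\,z_i\ne X'_i}\xi_i\le1.$$

If $z\in B_I$, then $t(z)\ge L-k$. Also $s(z)\le s(X)+2k$, because $X\in B_I$. By Markov's inequality,

$$\Pr\big[z\in B_I\mid X',s(X),s(X')\big]\le e^{2\eta k-\lambda(L-k)}\,e^{-\eta(s(X')-s(X))}. \tag{8}$$

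Next we remove the shell from the oracle. Let $F^-=\exp(\beta\max_{j\ne I}h_j)$, where an empty maximum is $0$. Its prior $q^-$ lies in $\mathcal P_\alpha$. We have $F^-\le F\le e^{\beta k}F^-$ everywhere, and $F=F^-$ outside $B_I$. Therefore $q\le q^-$ outside $B_I$, and $q\le e^{\beta k}q^-$ on $B_I$.

Say that a run *touches* $B_I$ if an evaluation point, a returned sample, or the output lies in $B_I$. Fix the keys, $I$, $X$, $X'$ and the algorithm's coins. Consider a transcript stopped at its first touch, omitting the answer if that touch is an evaluation. All its evaluation answers agree under $F$ and $F^-$, and at most one of its samples lies in $B_I$. So it is at most $e^{\beta k}$ times as likely under $F$ as under $F^-$. Summing over such transcripts gives the same comparison for the probability of touching.

Under $F^-$, the run is independent of $(\omega_I,X)$ given $X'$, and it involves at most $T+1$ points in expectation. Apply (8) to each of these points, multiply by $e^{\beta k}$, and take expectations. Since $\beta+2\eta\le2$, the lemma follows. ∎

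We now choose $L$ and $k$. Assume for the moment that the resulting $k$ is at least $1$ and that $(T+1)\kappa\le1/512$.

**Arbitrary DP algorithms.** Take

$$\lambda=1+\varepsilon,\qquad L=\lfloor\eta^2de^{-\lambda}/2\rfloor,\qquad k=\lfloor L/(4\lambda)\rfloor.$$

Obtain $X'$ from $X$ by setting its coordinates in $U$ to $\theta_U$. Then $t(X')=0$, and $s(X')=s(X)\le(\frac12-\eta)m$ by (4). Also $d_H(X,X')=t(X)\le L+k$. Apply group privacy for each fixed oracle, and then Lemmas 3 and 4:

$$\tfrac14e^{-\varepsilon(L+k)}\le\Pr[Y'\in B_I]\le(T+1)e^{2k-\lambda(L-k)}.$$

Since $L\ge4(1+\varepsilon)k$, this gives $T+1\ge\frac14e^{L-(2\varepsilon+3)k}\ge\frac14e^k$.

**Servers that receive randomized responses.** Take

$$L=\lambda=0,\qquad\delta=\eta e^{-\varepsilon}/16,\qquad k=\lfloor\delta\eta^2d/4\rfloor.$$

Obtain $X'$ by flipping each bit of $X$ independently with probability $\delta$. Since $\delta\le1/(1+e^\varepsilon)$, the reports can be generated from $X'$ by further independent flips. So $Y$ is the output of an algorithm of cost $T$ run on $X'$.

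By Markov's inequality, more than $\eta d/2$ bits are flipped with probability at most $1/8$. Otherwise $s(X')\le(\frac12-\eta)d$, by the first bound in (4). Moreover, $1+u\le e^u$ and (7) give

$$\mathbb E\big[e^{-\eta(s(X')-s(X))}\mid\omega_I,X\big]\le\exp\Big(\delta\big[s(X)e^\eta+(d-s(X))e^{-\eta}-d\big]\Big)\le e^{-\delta\eta^2d}\le e^{-4k}.$$

Lemmas 3 and 4 now yield $\frac18\le(T+1)e^{-2k}$.

**Conclusion.** Allowing also for $(T+1)\kappa>1/512$, in both cases we have

$$T+1\ge\min\Big\{\frac{e^k}{8},\ \frac{e^{\beta k/4}}{1024k}\Big\}\ge2^{-13}\beta\,e^{\beta k/8},$$

where we used $k\le(8/\beta)e^{\beta k/8}$. The final bound holds trivially when $k=0$.

In the first case $k\ge\eta^2de^{-\varepsilon}/(8e(1+\varepsilon))-2$. In the second, $k\ge\eta^3de^{-\varepsilon}/64-1$. Both claims of Theorem 4 follow, with a constant $c$ that depends only on $\alpha$. ∎
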